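\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\G}{\mathbb{G}}
\newcommand{\Was}{\mathsf{W}_1}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tinj}{t_{\mathrm{inj}}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\subjclass[2020]{68T05, 05C80, 62G15}
\keywords{graphon, motif, cut metric, Wasserstein distance, uniform concentration}

\title[A Sharp Bound for All Motifs at Once]{Classification on Large Networks:\\ A Sharp Bound for All Motifs at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

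\begin{document}

\begin{abstract}
Given $n$ noisy graphs on $k$ nodes from each of two graphons, Haupt, Khatami, Schultz and Tran bound the cut distance of the graphons from below by comparing the empirical distributions of a motif density. Their bound concerns one motif, fixed in advance, and has sampling error $9n^{-1/3}$. We reduce the error to an absolute constant times $\sqrt{v/(nk)}+e(F)/k$, simultaneously for all motifs $F$ on at most $v$ nodes, where $e(F)$ is the number of edges. Both terms are already necessary for a single motif. Thus choosing the best of exponentially many motifs after seeing the data costs only a constant factor. Choosing the size of the motif as well costs a factor $\sqrt{\log\log v}$, which is also sharp. No regularity of the graphons or of the noise is assumed.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe two groups of large networks, such as the connectomes of patients and of controls, and want to tell the groups apart. The nodes of different networks need not correspond to each other, so it is natural to use the densities of subgraphs, or motifs, as features. Haupt, Khatami, Schultz and Tran \cite[Theorem 1]{HKST} gave this practice a quantitative guarantee. Let each group consist of $n$ weighted graphs on $k$ nodes, sampled with noise from a graphon $W$ or $W'$. Let $\bar t(F)$ and $\bar t'(F)$ be the empirical distributions of the density of a motif $F$ in the two groups. Their theorem states that
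\begin{equation}\label{eq:old}
\delta_\Box(W,W')\ge e(F)^{-1}\bigl(\Was(\bar t(F),\bar t'(F))-9n^{-1/3}\bigr)
\end{equation}
with probability at least $1-2\exp(-kn^{-2/3}/(2e(F)^2))-2\exp(-c_0n^{2/3})$. (The minus sign in the first exponent is missing in \cite{HKST}.)

This guarantee has two limitations. Its error does not decrease as the networks grow, and it is void unless $k$ is at least of order $e(F)^2n^{2/3}$. Moreover, $F$ must be chosen before looking at the data, whereas a learning algorithm searches for the motif that best separates the groups. There are $2^{\Theta(v^2)}$ motifs on $v$ nodes, so a union bound over this search is expensive.

\subsection{Contributions}
We remove both limitations. Theorem \ref{thm:main} replaces $9n^{-1/3}$ in \eqref{eq:old} by
\[
C\left(\sqrt{\frac{v\log(2/\alpha)}{nk}}+\frac{e(F)}{k}\right).
\]
The bound holds for all $n$ and $k$, with probability $1-\alpha$, for \emph{all} motifs on at most $v$ nodes at once. The constant $C$ is absolute, and the factor $e(F)^{-1}$ in \eqref{eq:old} is unchanged. The theorem also identifies the value of the statistic up to the same error. Theorem \ref{thm:lower} shows that each of the two terms is necessary for every individual motif, and determines the cost of leaving $v$ unrestricted.

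The proof has three main ingredients. The first is that a graph has at most $2^j$ minimal vertex covers of size $j$. Applied to the edges missing from a copy of $F$, this bounds the total influence of the vertices of $F$, and of its vertex pairs, by absolute constants. The second is an interpolation that moves the vertices of $F$ from the graphon to the sample in random order. The fluctuation in each step is controlled by quantities that depend on $F$ only through degrees and codegrees. This gives a linearization of all motif densities at once. The third is a counting lemma for rooted densities, which lets us absorb the remaining fluctuations of order $k^{-1/2}$ at the price $e(F)/k$.

\subsection{Related Literature}
The classical concentration bound for a single homomorphism density is \cite[Lemma 4.4]{BCLSV}. The closest later results that we know of are two bounds for unweighted graphs. Ramezanpour, Tenorio, Marques, Sabharwal and Segarra \cite{RTMSS} control the mean of a motif density over $n$ graphs. Azizpour, Ramezanpour and Segarra \cite[Theorem 3.1]{ARS} prove an inequality of the form \eqref{eq:old} for one graph per class, with a better dependence on the motif. Both papers treat families of motifs by a union bound. Table \ref{table} compares the errors. Since $\Was$ dominates the difference of means, our bound covers that statistic too.

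\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & statistic & one fixed motif & all motifs on $\le v$ nodes\\
\midrule
\cite{HKST} & $\Was$ & $n^{-1/3}$, if $k\gtrsim e^2n^{2/3}$ & not treated\\
\cite{RTMSS} & means & $v/\sqrt{nk}+v^2/k$ & $v^2/\sqrt{nk}+v^2/k$\\
\cite{ARS} & $n=1$ & $\sqrt{v/k}+e/k$ & $\sqrt{v^3/k}+ve/k$\\
Theorem \ref{thm:main} & $\Was$ & $\sqrt{v/(nk)}+e/k$ & $\sqrt{v/(nk)}+e/k$\\
\bottomrule
\end{tabular}
\medskip
\caption{Order of the sampling error at constant confidence, with $e=e(F)$. The last column for \cite{RTMSS} and \cite{ARS} is what their union bounds give.}\label{table}
\end{table}

For a fixed finite family of motifs and $k\to\infty$, limit laws and confidence sets are available \cite{BCL,CDB}. Dan \cite{Dan} studies the number of graphs needed for two-sample testing without vertex correspondence. The Counting Lemma does give control that is uniform in the motif, through the cut distance between a sample and its graphon. However, that distance is of order $(\log k)^{-1/2}$ in the worst case \cite{KV}.

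The rate $n^{-1/2}$ for a single empirical measure on the line is classical, see \cite{BL}. To make it uniform we use an inequality from Boedihardjo's work on max-sliced Wasserstein distances \cite{Boe}. Our linear term is Hoeffding's projection \cite{Hoe48}. Lemmas \ref{lem:chain} and \ref{lem:degenerate} are adaptations of standard arguments for weighted empirical processes \cite{SW} and for $U$-statistics \cite{Hoe63,PG}.

\subsection{Organization}
Notation is fixed in \S\ref{sec:background}. The results are stated in \S\ref{sec:main} and applied to learned motifs in \S\ref{sec:application}. The appendices contain the proofs.

\section{Background}\label{sec:background}

A graphon is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. The cut norm of a kernel $D$ is $\|D\|_\Box=\sup_{S,T}|\int_{S\times T}D|$. The cut distance $\delta_\Box(W,W')$ is the infimum of $\|W-W'\|_\Box$ over measure-preserving relabelings of $W'$.

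A \emph{motif} $F$ is a finite simple graph with $v(F)$ nodes, $e(F)\ge1$ edges and no isolated nodes, so $2\le v(F)\le2e(F)$. A weighted graph $G$ on $[k]=\{1,\dots,k\}$ is a symmetric matrix $X\in[0,1]^{k\times k}$. The homomorphism densities are
\[
t(F,W)=\int_{[0,1]^{V(F)}}\prod_{ab\in E(F)}W(x_a,x_b)\dd x,\qquad
t(F,G)=\E_\phi\prod_{ab\in E(F)}X_{\phi(a)\phi(b)},
\]
where $\phi\colon V(F)\to[k]$ is a uniformly random map. A uniformly random injection gives $\tinj(F,G)$. Adding isolated nodes to $F$ does not change these densities, as long as they are defined. The Counting Lemma \cite[Lemma 10.23]{Lov} states that
\begin{equation}\label{eq:counting}
|t(F,W)-t(F,W')|\le e(F)\,\delta_\Box(W,W').
\end{equation}
Throughout, $C$ and $c_0$ are positive absolute constants that may change from line to line.

\subsection{Decorated graphons}
We use the model of random weighted graphs from \cite{HKST}.

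\begin{definition}
A decorated graphon $\cW$ is a symmetric measurable map from $[0,1]^2$ to the probability measures on $[0,1]$. Its expectation is the graphon $W(x,y)=\int s\,\cW(x,y)(\mathrm ds)$. To sample $G\sim\G(k,\cW)$, draw independent uniform $U_1,\dots,U_k\in[0,1]$, and then conditionally independent weights $X_{ij}=X_{ji}\sim\cW(U_i,U_j)$ for $i\le j$.
\end{definition}

Bernoulli measures give unweighted graphs. Taking $\cW(x,x)=\delta_0$ gives loopless graphs and changes $W$ only on a null set.

\subsection{Rooted Densities and Wasserstein Distances}
For $a\in V(F)$, let $t_a(F,W;x)$ be the integral defining $t(F,W)$ with $x_a=x$ held fixed. With $U$ uniform on $[0,1]$, put
\[
\sigma(F,W)^2=\Var\Bigl(\sum_{a\in V(F)}t_a(F,W;U)\Bigr),\qquad
\nu_k(F,W)=\mathcal N\Bigl(t(F,W),\frac{\sigma(F,W)^2}{k}\Bigr).
\]
This normal law may be a point mass. It is invariant under relabelings of $W$.

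For laws $\mu,\nu$ on $\R$, the distance $\Was(\mu,\nu)$ is the infimum of $\E|Y-Y'|$ over couplings of $Y\sim\mu$ and $Y'\sim\nu$. The infimum is attained by the monotone coupling, and equals the $L^1$ distance between the distribution functions. By Kantorovich duality, it also equals $\sup_{f\in\mathrm{Lip}_0}\int f\dd(\mu-\nu)$, where $\mathrm{Lip}_0$ is the set of $1$-Lipschitz functions with $f(0)=0$.

\section{Graphons for Classification: Main Results}\label{sec:main}

Let $\cW,\cW'$ be decorated graphons with expectations $W,W'$, and let $n,k\ge1$. We observe independent graphs
\[
G_1,\dots,G_n\sim\G(k,\cW),\qquad G_1',\dots,G_n'\sim\G(k,\cW').
\]
Put $\bar t(F)=\frac1n\sum_j\delta_{t(F,G_j)}$ and $\bar t'(F)=\frac1n\sum_j\delta_{t(F,G'_j)}$. With $\gamma$ a standard normal variable, define the deterministic quantity
\[
\Gamma_k(F)=\E\Bigl|\,t(F,W)-t(F,W')+\frac{\sigma(F,W)-\sigma(F,W')}{\sqrt k}\,\gamma\,\Bigr|.
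\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $v\ge2$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, every motif $F$ with at most $v$ nodes satisfies
\begin{equation}\label{eq:main}
\delta_\Box(W,W')\ge e(F)^{-1}\left(\Was(\bar t(F),\bar t'(F))-C\sqrt{\frac{v\log(2/\alpha)}{nk}}\right)-\frac Ck
\end{equation}
and
\begin{equation}\label{eq:twosided}
\bigl|\Was(\bar t(F),\bar t'(F))-\Gamma_k(F)\bigr|\le C\left(\sqrt{\frac{v\log(2/\alpha)}{nk}}+\frac{e(F)}k\right).
\end{equation}
\end{theorem}

To compare with \eqref{eq:old}, take $v=v(F)$ and let $\alpha$ be the failure probability stated there. If $\alpha<1$, then $\log2\le\log(2/\alpha)\le kn^{-2/3}/(2e(F)^2)$. So whenever \eqref{eq:old} is not void, Theorem \ref{thm:main} gives error $O(n^{-2/3})$ at the same confidence.

The restriction on the size of the motif can be dropped.

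\begin{corollary}\label{cor:all}
With probability at least $1-\alpha$, inequalities \eqref{eq:main} and \eqref{eq:twosided} hold for all motifs of all sizes, with $v\log(2/\alpha)$ replaced by $v(F)\bigl(\log(2/\alpha)+\log\log(2v(F))\bigr)$. In particular,
\begin{equation}\label{eq:all}
\delta_\Box(W,W')\ge\sup_F\frac{\Was(\bar t(F),\bar t'(F))}{e(F)}-C\left(\sqrt{\frac{\log(2/\alpha)}{nk}}+\frac1k\right).
\end{equation}
\end{corollary}

At constant confidence, none of these error terms can be reduced by more than a constant factor.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c_0>0$ such that each of the following holds for suitable $\cW,\cW'$ with $\delta_\Box(W,W')=0$.
\begin{enumerate}
\item[(a)] Given any motif $F$, any $n$ and any $k\ge Ce(F)$, with probability at least $c_0$,
\[
\Was(\bar t(F),\bar t'(F))\ge c_0\sqrt{v(F)/(nk)}.
\]
The graphs can be taken unweighted and loopless.
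\item[(b)] Given any motif $F$, any $n$ and any $k\ge e(F)$, almost surely
\[
\Was(\bar t(F),\bar t'(F))\ge e(F)/(2k).
\]
For $F=K_2$ and $k\ge2$, loopless graphs give the lower bound $c_0/k$ with probability at least $c_0$.
\item[(c)] Given $J\ge4$ and $n$, for all large $k$, with probability at least $c_0$ some motif $F$ with $v(F)\le8^J$ satisfies
\[
\Was(\bar t(F),\bar t'(F))\ge c_0\sqrt{v(F)\log J/(nk)}.
\]
\end{enumerate}
\end{theorem}

By (a) and (b), the simultaneous bound of Theorem \ref{thm:main} is as good as the best possible bound for any one motif on $v$ nodes. By (c), the iterated logarithm in Corollary \ref{cor:all} is necessary.

\section{An Application: Learning the Motif from the Data}\label{sec:application}

Consider the test that rejects the hypothesis $\delta_\Box(W,W')=0$ when the right-hand side of \eqref{eq:all} is positive. It has level $\alpha$. The supremum need not be computed: any search through the motifs, guided by the data and stopped at any time, keeps this level. Since $\Gamma_k(F)\ge|t(F,W)-t(F,W')|$, the test rejects with probability at least $1-\alpha$ if the search meets a motif for which $|t(F,W)-t(F,W')|/e(F)$ exceeds twice the error term in \eqref{eq:all}.

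Cycles are a family that is cheap to search. For $\ell\ge3$ we have $t(C_\ell,G)=\sum_i\lambda_i^\ell$, where the $\lambda_i$ are the eigenvalues of $X/k$. Hence \eqref{eq:all} allows all these spectral moments to be used together. The spectral bound \cite[Theorem 2]{HKST}, which concerns a different statistic, requires a maximal cycle length and loses a factor exponential in that length.

One may also train a classifier on the same data that selected the motif.

\begin{corollary}\label{cor:class}
Let $2\le v\le k/2$, and let $m_F,m_F'$ be the means of $\bar t(F),\bar t'(F)$. With probability at least $1-\alpha$ over the training data, the following holds for every motif $F$ on at most $v$ nodes with
\[
|m_F-m_F'|\ge C\left(\sqrt{\frac{v\log(2/\alpha)}{nk}}+\frac{e(F)}k\right).
\]
The rule that assigns a new graph $G$ on $k$ nodes to the class whose mean is nearer to $t(F,G)$ errs, in either class, with probability at most $2\exp(-c_0k(m_F-m_F')^2/v)$.
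\end{corollary}

\section{Conclusion}
We have determined the worst-case order of the sampling error in the motif bound of \cite{HKST}, in terms of the number of graphs, their size and the motif. The order is the same for one motif and for all motifs of that size together. Two questions remain. We have not computed the absolute constant, which would matter for small data sets. Also, our example showing that $e(F)/k$ is necessary for every $F$ uses loops. For loopless graphs the term $C/k$ in \eqref{eq:main} is still optimal as a bound for all motifs, but it might be improvable for dense ones.

\appendix

\section{Proof of Theorem \ref{thm:main}}

We write $\|\cdot\|_p$ for the $L^p$ norm, and $S+a$, $S-a$ for adding and removing an element. Standard probabilistic inequalities that we use by name can be found in \cite{BLM,PG}. We use Bernstein's inequality in the following form: if $y_1,\dots,y_N\in[0,1]$ are i.i.d.\ with mean at most $r$, then
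\begin{equation}\label{eq:bernstein}
\Bigl\|\frac1N\sum_i(y_i-\E y_i)\Bigr\|_p\le C\Bigl(\sqrt{\frac{pr}N}+\frac pN\Bigr)\qquad(p\ge2).
\end{equation}

\subsection{Auxiliary Results}
In this subsection $F$ is a simple graph on a set $V$ of $v\ge2$ vertices, possibly with isolated ones. Given weights $w_{ab}\in[0,1]$ on its edges, write $Z_H=\prod_{ab\in E(H)}w_{ab}$ for a subgraph $H$, and
\[
q_a=1-\prod_{c\sim a}w_{ac},\qquad q_a^b=1-\prod_{c\sim a,\ c\ne b}w_{ac}.
\]
The subgraph $F-ab$ lacks the edge $ab$, whereas $F-a-b$ lacks both vertices. Note that $Z_{F-a}q_a=Z_{F-a}-Z_F$.

\begin{lemma}\label{lem:cover}
For all weights,
\begin{equation}\label{eq:cover}
\sum_{ab\in E(F)}Z_{F-ab}(1-w_{ab})\le1,\qquad
\sum_aZ_{F-a}q_a\le2,\qquad
\sum_{\{a,b\}}Z_{F-a-b}\,q_a^bq_b^a\le4,
\end{equation}
where the last sum runs over all pairs of distinct vertices. Consequently,
\begin{equation}\label{eq:cover2}
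\sum_aZ_{F-a}\bigl(q_a+\tfrac1v\bigr)\le3,\qquad
\sum_{\{a,b\}}Z_{F-a-b}\bigl(q_a^b+\tfrac1v\bigr)\bigl(q_b^a+\tfrac1v\bigr)\le7.
\end{equation}
\end{lemma}
\begin{proof}
Let $H$ be the random subgraph that contains each edge $ab$ of $F$ independently with probability $1-w_{ab}$. The first sum in \eqref{eq:cover} is the probability that $H$ has exactly one edge. The second and third are the expected numbers of inclusion-minimal vertex covers of $H$ of size one and two. A graph has at most $2^j$ minimal vertex covers of size $j$, since each is obtained in $j$ steps by taking the first uncovered edge and choosing one of its endpoints.

To get \eqref{eq:cover2}, expand the products. In the sum over pairs, the mixed terms total $\frac1v\sum_b\sum_{a\ne b}Z_{F-b-a}q_a^b\le2$, by \eqref{eq:cover} applied to each $F-b$.
\end{proof}

For a graphon $W$ define
\[
h_{F,W}(x)=\sum_a\bigl(t(F-a,W)-t_a(F,W;x)\bigr).
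\]
Isolated vertices contribute zero. We have $0\le h_{F,W}\le v$, and $\int h_{F,W}\le2$ by \eqref{eq:cover}. Hence
\begin{equation}\label{eq:variance}
\sigma(F,W)^2=\Var h_{F,W}(U)\le2v.
\end{equation}

The next lemma takes the place of the usual bound $\binom v2/k$ from \cite[Lemma 2.1]{LS}.

\begin{lemma}\label{lem:inj}
For every weighted graph $G$ on $k\ge v$ nodes,
\[
|t(F,G)-\tinj(F,G)|\le(2v+e(F))/k.
\]
\end{lemma}
\begin{proof}
For $S\subseteq V$, let $\E_S$ denote expectation over a uniformly random map $\phi\colon V\to[k]$ that is injective on $S$, with $w_{ab}=X_{\phi(a)\phi(b)}$. Let $\tau_m$ be the average of $\E_SZ_F$ over $|S|=m$. Then $\tau_1=t(F,G)$ and $\tau_v=\tinj(F,G)$.

Let $|S|=m\ge1$ and $a\notin S$. The variable $Z_{F-a}$ has the same law under $\E_S$ and $\E_{S+a}$. Splitting according to whether $\phi(a)\in\phi(S)$ gives
\[
\E_{S+a}Z_F-\E_SZ_F=\sum_{c\in S}\E_S\bigl[Z_{F-a}q_a\mathbf 1\{\phi(a)=\phi(c)\}\bigr]-\frac mk\,\E_{S+a}[Z_{F-a}q_a].
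\]
Average over uniformly random $(S,a)$, so that the left side becomes $\tau_{m+1}-\tau_m$. Given the set $S+a$, the vertex $a$ is uniform in it. By \eqref{eq:cover}, the subtracted term therefore averages to at most $\frac mk\cdot\frac2{m+1}\le\frac2k$.

Write the sum as $m$ times an average over $c\in S$. If $a\sim c$, which has probability $e(F)/\binom v2$, the summand is at most $1/k$. Otherwise, dropping the factors at $c$ bounds it by $\frac1k\E_{S-c+a}[Z_{F-c-a}q_a^c]$. Given $c$ and the set $S-c+a$, the vertex $a$ is uniform in that set. So this last expression averages to at most $2/(mk)$, by \eqref{eq:cover} for $F-c$. Altogether
\[
-\frac2k\le\tau_{m+1}-\tau_m\le\frac2k+\frac{m\,e(F)}{k\binom v2}.
\]
Summing over $1\le m<v$ proves the lemma.
\end{proof}

\begin{lemma}[Rooted counting lemma]\label{lem:rooted}
For all graphons $W,W'$,
\[
\|h_{F,W}-h_{F,W'}\|_1\le28\,e(F)\|W-W'\|_\Box .
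\]
Consequently $(\sigma(F,W)-\sigma(F,W'))^2\le28\,v\,e(F)\,\delta_\Box(W,W')$.
\end{lemma}
\begin{proof}
Let $D=W-W'$ and $W_s=W'+sD$ for $0\le s\le1$. Let $\psi\colon[0,1]\to[-1,1]$ be measurable. With $w_{ab}=W_s(x_a,x_b)$ and $\psi_a=\psi(x_a)$,
\[
\int\psi\,h_{F,W_s}=\int\sum_a\psi_a(Z_{F-a}-Z_F)\dd x.
\]
The derivative in $s$ is $\sum_{bc\in E(F)}\int D(x_b,x_c)Q_{bc}\dd x$, where $Q_{bc}$ is the partial derivative of the integrand in $w_{bc}$.

Fix an edge $bc$ and all variables except $x_b,x_c$. Put $Y=Z_{F-b-c}$, $f=1-q_b^c$ and $g=1-q_c^b$. Then $Y$ is a constant, $f$ is a function of $x_b$, and $g$ is a function of $x_c$. For $a\ne b,c$, let $Y_a,f_a,g_a$ be the same products with all factors at $a$ omitted. Then
\[
Q_{bc}=-(\psi_b+\psi_c)Yfg+\sum_{a\ne b,c}\psi_a(Y_af_ag_a-Yfg),
\]
and
\[
Y_af_ag_a-Yfg=(Y_a-Y)f_ag_a+Y\bigl[(f_a-f)g+f(g_a-g)+(f_a-f)(g_a-g)\bigr].
\]
The differences on the right are nonnegative. By \eqref{eq:cover}, applied to $F-b-c$ and to stars,
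\[
\sum_a(Y_a-Y)\le2,\qquad\sum_a(f_a-f)\le1,\qquad\sum_a(g_a-g)\le1.
\]
With independent random signs $\epsilon_a$, we also have
\[
\sum_a\psi_a(f_a-f)(g_a-g)=\E_\epsilon\Bigl[\sum_a\epsilon_a\psi_a(f_a-f)\Bigr]\Bigl[\sum_a\epsilon_a(g_a-g)\Bigr].
\]
Thus $Q_{bc}$ is a linear combination of products $f_0(x_b)g_0(x_c)$ with $|f_0|,|g_0|\le1$, whose coefficients have total absolute value at most $2+2+1+1+1=7$. Each such product integrates against $D$ to at most $4\|D\|_\Box$ in absolute value. Summing over edges, integrating over $s$ and optimizing over $\psi$ gives the first claim.

For the second, note that
\[
(\sigma(F,W)-\sigma(F,W'))^2\le\|h_{F,W}-h_{F,W'}\|_2^2\le v\|h_{F,W}-h_{F,W'}\|_1,
\]
and take the infimum over relabelings.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $Y_1,\dots,Y_N$ be i.i.d., let $f_0\le f_1\le\dots\le f_D$ be measurable functions with values in $[0,1]$, and let $u_d=\E f_d(Y_1)$. For $p\ge2$,
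\[
v^{1/4}\left\|\max_d\frac{\bigl|\frac1N\sum_if_d(Y_i)-u_d\bigr|}{(u_d+1/v)^{3/4}}\right\|_p\le C\Bigl(\sqrt{\frac{pv}N}+\frac{pv}N\Bigr).
\]
\end{lemma}
\begin{proof}
Take independent uniform variables $\omega_i\in[0,1]$. By Jensen's inequality, replacing $f_d(Y_i)$ by $\mathbf 1\{\omega_i\le f_d(Y_i)\}$ does not decrease the left side. These indicators increase in $d$ and have means $u_d$, so they have the same joint law as the $\mathbf 1\{\omega_i\le u_d\}$. It therefore suffices to bound $\sup_u|\beta(u)|/(u+1/v)^{3/4}$, where $\beta(u)=\frac1N\sum_i\mathbf 1\{\omega_i\le u\}-u$.

The process $\beta(u)/(1-u)$ is a martingale on $[0,1)$. Doob's inequality and \eqref{eq:bernstein} give
\[
\Bigl\|\sup_{u\le\min(r,1)}|\beta(u)|\Bigr\|_p\le C\bigl(\sqrt{pr/N}+p/N\bigr)
\]
for $r\le1/2$. The reflection $u\mapsto1-u$ extends this to all $r>0$. Splitting into the ranges $2^{j-1}\le vu+1<2^j$ bounds the norm in the lemma by
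\[
C\sum_{j\ge1}\Bigl(\frac{2^j}v\Bigr)^{-3/4}\Bigl(\sqrt{\frac{p2^j}{vN}}+\frac pN\Bigr)\le C\Bigl(v^{1/4}\sqrt{\frac pN}+v^{3/4}\frac pN\Bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:degenerate}
Let $I$ be a set of size $N\ge2$. Let $(Y_i)_{i\in I}$ and $(\omega_{\{i,j\}})$ be independent i.i.d.\ families. For a kernel $K_{ij}=K(Y_i,Y_j,\omega_{\{i,j\}})$ with mean $\theta$, put
\[
\widetilde K_{ij}=K_{ij}-\E[K_{ij}\mid Y_i]-\E[K_{ij}\mid Y_j]+\theta,\qquad
\mathcal D(K)=\frac1{N(N-1)}\sum_{i\ne j}\widetilde K_{ij}.
\]
If $0\le K\le1$, then $\|\mathcal D(K)\|_6\le CN^{-1}\sqrt{\theta+1/N}$.
\end{lemma}
\begin{proof}
The statistic $\mathcal D(K)$ is the average, over splits $I=I_1\sqcup I_2$ with $|I_1|=\lfloor N/2\rfloor$, of the mean of $\widetilde K_{ij}$ over $I_1\times I_2$. Fix a split. Given $(Y_j)_{j\in I_2}$, the row sums are independent and centered. The same holds for the column sums given $(Y_i)_{i\in I_1}$. Symmetrize first the rows and then the columns with random signs, and apply Bonami's inequality:
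\[
\Bigl\|\sum_{I_1\times I_2}\widetilde K_{ij}\Bigr\|_6\le4\Bigl\|\sum_{I_1\times I_2}\epsilon_i\epsilon_j\widetilde K_{ij}\Bigr\|_6\le C\Bigl\|\sum_{I_1\times I_2}\widetilde K_{ij}^2\Bigr\|_3^{1/2}.
\]
We have $\widetilde K_{ij}^2\le4$, and $\E\widetilde K_{ij}^2\le\E K_{ij}^2\le\theta$ because $K\mapsto\widetilde K$ is an orthogonal projection. The mean of $\widetilde K_{ij}^2$ over $I_1\times I_2$ is an average, over matchings of $I_1$ into $I_2$, of means of $|I_1|$ i.i.d.\ terms. By \eqref{eq:bernstein}, its $L^3$ norm is at most $C(\theta+1/N)$. Since $|I_1||I_2|\ge N^2/6$, the lemma follows.
\end{proof}

We quote two further results. The first is the case $s=\delta=1$, $E=\ell^\infty(T)$ of the cited lemma.

\begin{lemma}[{\cite[Lemma 2.5]{Boe}}]\label{lem:boe}
Let $T\subset\R^n$ be finite, and let $\gamma_1,\dots,\gamma_n$ be independent standard normal variables. Then
\[
\E\sup_{y\in T,\ f\in\mathrm{Lip}_0}\Bigl|\sum_j\gamma_jf(y_j)\Bigr|\le C\,\E\max_{y\in T}\Bigl|\sum_j\gamma_jy_j\Bigr|+C\Bigl(n+\sum_j\max_{y\in T}y_j^4\Bigr)^{1/2}.
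\]
\end{lemma}

\begin{lemma}[\cite{Gol}]\label{lem:clt}
Let $y_1,\dots,y_k$ be i.i.d.\ and centered, with variance $\sigma^2>0$. The $\Was$ distance between the law of $\frac1k\sum_iy_i$ and $\mathcal N(0,\sigma^2/k)$ is at most $\E|y_1|^3/(\sigma^2k)$.
\end{lemma}

\subsection{Linearizing All Motif Densities}
Fix $2\le v\le k/2$ and put $\kappa=\sqrt{v/k}$. Let $\cF_v$ be the set of all simple graphs on $V=[v]$. For $G\sim\G(k,\cW)$ with latent variables $U_i$, define
\[
L_F=-\frac1k\sum_{i=1}^k\Bigl(h_{F,W}(U_i)-\int h_{F,W}\Bigr),\qquad
M(G)=\max_{F\in\cF_v}|\tinj(F,G)-t(F,W)|.
\]

\begin{proposition}\label{prop:linear}\leavevmode
\begin{enumerate}
\item[(a)] $\|\max_{F\in\cF_v}|L_F|\|_4\le C\kappa$, and $\|M(G)\|_p\le C\kappa\sqrt p$ for all $p\ge4$.
\item[(b)] There is a random variable $R\ge0$ with $\E R\le Cv/k$ such that almost surely, for all $F\in\cF_v$ with $e(F)\le k$,
\[
|\tinj(F,G)-t(F,W)-L_F|\le8e(F)/k+R.
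\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Interpolation.} Extend $G$ to a sample on $k+v$ nodes. Call the nodes in $[k]$ \emph{observed} and the others \emph{fresh}. Realize each weight $X_{ij}$ as a function of $U_i,U_j$ and an independent uniform variable $\omega_{\{i,j\}}$. Let $\E_*$ denote conditional expectation given $G$ and $U_1,\dots,U_k$.

For $S\subseteq V$, let $\phi_S$ be a uniformly random injection, independent of the sample, that sends $S$ to observed nodes and $V\setminus S$ to fresh nodes. Let $T(S)=\E_*Z_F$ for the weights $w_{ab}=X_{\phi_S(a)\phi_S(b)}$, and let $T_m$ be the average of $T(S)$ over $|S|=m$. Since $T(\{a\})=\frac1k\sum_{i\le k}t_a(F,W;U_i)$, we have
\[
T_0=t(F,W),\qquad v(T_1-T_0)=L_F,\qquad T_v=\tinj(F,G).
\]

To study the differences of $(T_m)$ of order $r\in\{1,2\}$, fix $0\le m\le v-r$. Let $z=(z_1,\dots,z_{v-r})$ be a uniformly random sequence of distinct nodes, exactly $m$ of them observed, independent of the sample. When $r$ vertices of $F$ are singled out, we place the others on $z_1,\dots,z_{v-r}$ in increasing order. This has the same law as placing them by $\phi_S$, for a uniformly random $m$-subset $S$ of these vertices.

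Let $I$ be the set of observed nodes outside $z$. Its size $N=k-m$ satisfies $N\ge k/2\ge v$. Let $\cZ$ be the $\sigma$-field generated by $z$, the $U_{z_l}$ and the weights among the $z_l$. Given $\cZ$, the vectors $Y_i=(U_i,(X_{iz_l})_l)$ for $i$ outside $z$ are i.i.d. For $A\subseteq[v-r]$ define
\begin{gather*}
\pi_A(i)=\prod_{l\in A}X_{iz_l},\qquad u_A=1-\E[\pi_A(i)\mid\cZ],\qquad s_A=u_A+\frac1v,\\
y_A(i)=1-\pi_A(i)-u_A,\qquad
\xi_A=s_A^{-3/4}\Bigl|\frac1N\sum_{i\in I}y_A(i)\Bigr|,\qquad
\xi=\max_{0\le d\le v-r}\xi_{[d]}.
\end{gather*}
These variables depend on $r$ and $m$, but not on $F$. Lemma \ref{lem:chain}, applied conditionally on $\cZ$, gives
\begin{equation}\label{eq:xi}
v^{1/4}\|\xi\|_p\le C(\kappa\sqrt p+\kappa^2p).
\end{equation}
Given the whole sample, the coordinates of $z$ are exchangeable. Therefore
\begin{equation}\label{eq:exch}
\E_*\xi_A^p=\E_*\xi_{[|A|]}^p\le\E_*\xi^p\qquad\text{for every }A.
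\end{equation}
This is the step that avoids a union bound over motifs.

\emph{Step 2: First differences.} Take $r=1$. Single out a vertex $a$, and let $A=A(a)$ be the set of positions of its neighbors. Placing $a$ on a node $i$ gives $Z_F=Z_{F-a}\pi_A(i)$. If $a$ is sent to an observed node, then $i$ is uniform in $I$. If it is sent to a fresh node, then $U_i$ and the $\omega_{\{i,j\}}$ are integrated out under $\E_*$, which replaces $\pi_A(i)$ by $1-u_A$. Hence
\[
v(T_{m+1}-T_m)=-\sum_a\E_*\Bigl[Z_{F-a}\,\frac1N\sum_{i\in I}y_A(i)\Bigr].
\]
Likewise, $\E_*[Z_{F-a}s_A]$ is the average, over $m$-sets $S\not\ni a$, of $\E_*[Z_{F-a}(q_a+1/v)]$ evaluated at $\phi_S$. A uniform $m$-subset of $V$ avoids $a$ with probability $(v-m)/v$. So \eqref{eq:cover2} yields
\begin{equation}\label{eq:weight1}
\sum_a\E_*[Z_{F-a}s_A]\le\frac{3v}{v-m}.
\end{equation}
Apply H\"older's inequality to $\sum_a\E_*$, and use $Z_{F-a}\le1$ and \eqref{eq:exch}:
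\begin{equation}\label{eq:first}
v|T_{m+1}-T_m|\le\sum_a\E_*[Z_{F-a}s_A^{3/4}\xi_A]\le\Bigl(\frac{3v}{v-m}\Bigr)^{3/4}v^{1/4}(\E_*\xi^4)^{1/4}.
\end{equation}
The right side does not depend on $F$, and $\|(\E_*\xi^4)^{1/4}\|_p\le\|\xi\|_p$ for $p\ge4$. The case $m=0$ and \eqref{eq:xi} give the claim on $L_F$. Now average \eqref{eq:first} over $0\le m<v$, using $\frac1v\sum_{j=1}^v(v/j)^{3/4}\le4$. This gives $\|M(G)\|_p\le C(\kappa\sqrt p+\kappa^2p)$. As also $M(G)\le1$, part (a) follows.

\emph{Step 3: Second differences.} Take $r=2$. Single out vertices $a<b$, and let $A,B$ be the sets of positions of their neighbors in $V-a-b$. Placing $a,b$ on $i,j$ gives $Z_F=Z_{F-a-b}K_{ij}$, where
\[
K_{ij}=P_{ij}-\mathbf 1\{a\sim b\}J_{ij},\qquad P_{ij}=\pi_A(i)\pi_B(j),\qquad J_{ij}=(1-X_{ij})P_{ij}.
\]
Consider $T(S+a+b)-T(S+a)-T(S+b)+T(S)$, averaged over $m$-sets $S\subseteq V-a-b$. After fresh nodes are integrated out as in Step 2, its four terms correspond to the four terms of $\widetilde K_{ij}$ in Lemma \ref{lem:degenerate}, with expectations conditional on $\cZ$. Thus
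\[
\Delta_m:=\binom v2(T_{m+2}-2T_{m+1}+T_m)=\sum_{a<b}\E_*[Z_{F-a-b}\,\mathcal D(K)].
\]
A uniform $m$-subset of $V$ avoids both $a$ and $b$ with probability $\rho_m=\frac{(v-m)(v-m-1)}{v(v-1)}$. Put $\theta_{A,B}=\E[J_{ij}\mid\cZ]$. The argument for \eqref{eq:weight1}, now with the second bound in \eqref{eq:cover2} and the first in \eqref{eq:cover}, gives
\begin{equation}\label{eq:weight2}
\sum_{a<b}\E_*[Z_{F-a-b}s_As_B]\le\frac7{\rho_m},\qquad
\sum_{ab\in E(F)}\E_*[Z_{F-a-b}\theta_{A,B}]\le\frac1{\rho_m}.
\end{equation}

We first treat the kernel $P$. Since $\widetilde P_{ij}=y_A(i)y_B(j)$,
\[
\mathcal D(P)=\frac1{N(N-1)}\Bigl(\sum_{i\in I}y_A(i)\sum_{j\in I}y_B(j)-\sum_{i\in I}y_A(i)y_B(i)\Bigr).
\]
Put $\eta_A^2=\xi_A^2+3\sqrt v/N$ and $\eta^2=\xi^2+3\sqrt v/N$. We have $y_A(i)^2\le|y_A(i)|\le y_A(i)+2u_A$ and $s_A\ge1/v$. Hence
\[
\frac1{N^2}\sum_{i\in I}y_A(i)^2\le\frac{s_A^{3/4}\xi_A+2s_A}N\le s_A^{3/2}\,\frac{v^{3/4}\xi_A+2\sqrt v}N\le s_A^{3/2}\eta_A^2.
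\]
The last step uses $v^{3/4}\xi_A/N\le\xi_A^2+v^{3/2}/N^2$ and $v\le N$. By Cauchy--Schwarz, $|\mathcal D(P)|\le4(s_As_B)^{3/4}\eta_A\eta_B$. Exchangeability, as in \eqref{eq:exch}, gives $\E_*\eta_A^8\le\E_*\eta^8$ and so $\E_*[\eta_A^4\eta_B^4]\le\E_*\eta^8$. H\"older's inequality and \eqref{eq:weight2} now yield
\begin{equation}\label{eq:productpart}
\sum_{a<b}\E_*[Z_{F-a-b}|\mathcal D(P)|]\le\rho_m^{-3/4}H_m,\qquad H_m:=28\sqrt v\,(\E_*\eta^8)^{1/4}.
\end{equation}
By \eqref{eq:xi}, $\E H_m\le28\sqrt v\,\|\eta\|_8^2\le Cv/k$.

For the kernel $J$, put $\zeta_{A,B}=k|\mathcal D(J)|/\sqrt{\theta_{A,B}+1/k}$. Lemma \ref{lem:degenerate}, applied conditionally on $\cZ$, gives $\E\zeta_{A,B}^6\le C$. By exchangeability of $z$, the variable $\E_*\zeta_{A,B}^2$ depends on $(A,B)$ only through $|A|$, $|B|$ and $|A\cap B|$. So $\Theta_m=\max_{A,B}\E_*\zeta_{A,B}^2$ is a maximum of at most $v^3$ variables with third moments at most $C$. It follows that $\E\Theta_m\le Cv$. If $e(F)\le k$, then Cauchy--Schwarz and \eqref{eq:weight2} give
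\begin{equation}\label{eq:edgepart}
\begin{split}
\sum_{ab\in E(F)}\E_*[Z_{F-a-b}|\mathcal D(J)|]
&\le\frac1k\Bigl(\frac1{\rho_m}+\frac{e(F)}k\Bigr)^{1/2}\bigl(e(F)\Theta_m\bigr)^{1/2}\\
&\le\rho_m^{-3/4}\,\frac{e(F)+\Theta_m}k.
\end{split}
\end{equation}

\emph{Step 4: Summation.} The discrete Taylor formula reads
\[
T_v-T_0-v(T_1-T_0)=\sum_{m=0}^{v-2}\frac{v-1-m}{\binom v2}\,\Delta_m.
\]
Let $\lambda_m=(v-1-m)\binom v2^{-1}\rho_m^{-3/4}$. With $j=v-1-m$ we have $\rho_m\ge(j/v)^2$, so $\lambda_m\le4/\sqrt{vj}$ and $\sum_m\lambda_m\le8$. By \eqref{eq:productpart} and \eqref{eq:edgepart}, part (b) holds with $R=\sum_m\lambda_m(H_m+\Theta_m/k)$, which does not depend on $F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We first treat a single class.

\begin{proposition}\label{prop:one}
Let $n,k\ge1$, $v\ge2$ and $x\ge1$. With probability at least $1-\exp(-x)$, every motif $F$ on at most $v$ nodes satisfies
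\[
\Was\bigl(\bar t(F),\nu_k(F,W)\bigr)\le C\Bigl(\sqrt{\frac{vx}{nk}}+\frac{e(F)}k\Bigr).
\]
\end{proposition}
\begin{proof}
In the first two steps assume $v\le k/2$, and let $F$ range over the graphs in $\cF_v$ with $e(F)\le k$. Let $\hat\nu_F$ be the empirical measure of $\tinj(F,G_1),\dots,\tinj(F,G_n)$, and put
\[
\Psi=\max_F\bigl(\Was(\hat\nu_F,\nu_k(F,W))-8e(F)/k\bigr).
\]

\emph{Step 1: Expectation.} Let $L_{F,j}$ and $R_j$ be the variables of Proposition \ref{prop:linear} for $G_j$. Let $\ell_F$ be the law of $L_{F,1}$, and $\hat\ell_F$ the empirical measure of $L_{F,1},\dots,L_{F,n}$. The variable $L_F$ is a mean of $k$ centered i.i.d.\ terms bounded by $v$. So Lemma \ref{lem:clt} gives $\Was(\ell_F,\mathcal N(0,\sigma(F,W)^2/k))\le v/k$, which also holds trivially when $\sigma(F,W)=0$. By Proposition \ref{prop:linear}(b),
\[
\Psi\le\frac1n\sum_jR_j+\max_F\Was(\hat\ell_F,\ell_F)+\frac vk.
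\]
Apply Kantorovich duality and Gaussian symmetrization, then Lemma \ref{lem:boe} conditionally on the data, and finally the fourth moment bound of Proposition \ref{prop:linear}(a):
\begin{align*}
\E\max_F\Was(\hat\ell_F,\ell_F)&\le\frac{C\kappa}n\,\E\sup_{F,\ f\in\mathrm{Lip}_0}\Bigl|\sum_j\gamma_jf(L_{F,j}/\kappa)\Bigr|\\
&\le\frac Cn\,\E\max_F\Bigl|\sum_j\gamma_jL_{F,j}\Bigr|+\frac{C\kappa}{\sqrt n}.
\end{align*}
We bound the remaining term by the usual multiplier argument \cite[\S2.9]{VW}. For a fixed nonempty $Q\subseteq[n]$, the mean $|Q|^{-1}\sum_{j\in Q}L_{F,j}$ is the variable $L_F$ for a sample on $|Q|k$ nodes. So Proposition \ref{prop:linear}(a) gives $\E\max_F|\sum_{j\in Q}L_{F,j}|\le C\kappa\sqrt{|Q|}$. Writing $\gamma_j=\int_0^\infty(\mathbf 1\{\gamma_j>s\}-\mathbf 1\{\gamma_j<-s\})\dd s$, we obtain
\[
\E\max_F\Bigl|\sum_j\gamma_jL_{F,j}\Bigr|\le C\kappa\int_0^\infty\sqrt{n\,\P(\gamma_1>s)}\dd s\le C\kappa\sqrt n.
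\]
Hence $\E\Psi\le C(v/k+\kappa/\sqrt n)$.

\emph{Step 2: Concentration.} Replacing $G_j$ by another graph $\widetilde G$ changes $\Psi$ by at most $(M(G_j)+M(\widetilde G))/n$. So the $j$th increment $d_j$ of the Doob martingale of $\Psi$ satisfies $|d_j|\le(M(G_j)+\E M(G_j))/n$. By Proposition \ref{prop:linear}(a), its $L^p$ norm conditional on $G_1,\dots,G_{j-1}$ is at most $C\kappa\sqrt p/n$. Since $d_j$ is conditionally centered, this implies
\[
\E[\exp(sd_j)\mid G_1,\dots,G_{j-1}]\le\exp(Cs^2\kappa^2/n^2)\qquad(s\in\R).
\]
By Chernoff's bound, $\Psi\le\E\Psi+C\kappa\sqrt{x/n}$ with probability at least $1-\exp(-x)$. On this event, Lemma \ref{lem:inj} shows that all $F\in\cF_v$ with $e(F)\le k$ satisfy
\begin{equation}\label{eq:onesize}
\Was\bigl(\bar t(F),\nu_k(F,W)\bigr)\le C\Bigl(\sqrt{\frac{vx}{nk}}+\frac{v+e(F)}k\Bigr).
\end{equation}

\emph{Step 3: All sizes up to $v$.} Now let $v\ge2$ be arbitrary, and let $F$ be a motif on at most $v$ nodes. If $e(F)>k/8$, then by \eqref{eq:variance} the distance in question is at most $1+2\sqrt{e(F)/k}\le14e(F)/k$.

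Otherwise, let $v'$ be the power of two with $v'/2<v(F)\le v'$. Then $2\le v'<2v$ and $v'\le4e(F)\le k/2$. Adding isolated vertices makes $F$ a member of $\cF_{v'}$ without changing $\bar t(F)$ or $\nu_k(F,W)$. For each such power of two, apply \eqref{eq:onesize} with $v'$ and $x'=x+\log(4v/v')$ in place of $v$ and $x$. The failure probabilities sum to at most $\exp(-x)\sum_{v'}v'/(4v)\le\exp(-x)$. As $v'x'\le6vx$ and $v'\le4e(F)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The monotone coupling of two normal laws shows that
\[
\Gamma_k(F)=\Was(\nu_k(F,W),\nu_k(F,W')).
\]
Apply Proposition \ref{prop:one} to both classes with $x=\log(4/\alpha)$. The triangle inequality gives \eqref{eq:twosided}. Write $\delta=\delta_\Box(W,W')$. By Cauchy--Schwarz, \eqref{eq:counting} and Lemma \ref{lem:rooted},
\[
\Gamma_k(F)\le\sqrt{e(F)^2\delta^2+\frac{28\,v(F)e(F)\delta}k}\le e(F)\delta+\frac{14\,v(F)}k\le e(F)\Bigl(\delta+\frac{28}k\Bigr).
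\]
Together with \eqref{eq:twosided}, this gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of (a)]
Let $v=v(F)$ and $p=1/(4v)$. In both classes, sample loopless unweighted graphs from the indicator function of $[0,1-p]^2$. A sample is a clique together with $B\sim\operatorname{Bin}(k,p)$ further isolated nodes. Its $F$-density is $\tau(B)$, where $\tau(b)$ is the probability that a random map $V(F)\to[k]$ is a proper coloring with colors in $[k-b]$.

We have $0\le\tau(b)-\tau(b+1)\le v/k$. For $b\le k/(2v)$ and $k\ge12e(F)$, counting the colorings that use color $k-b$ exactly once gives
\[
\tau(b)-\tau(b+1)\ge\frac vk\Bigl(1-\frac{v(b+1)}k-\frac{e(F)}k\Bigr)\ge\frac v{4k}.
\]
Let $\mu=kp$, which exceeds any given constant if $C$ is large enough. For an independent copy $B'$ of $B$,
\[
\E(B-B')^2\ge\mu,\qquad\E(B-B')^4=O(\mu^2),\qquad\P(\max(B,B')>2\mu)\le2/\mu.
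\]
By Cauchy--Schwarz, $\E[(B-B')^2\mathbf 1\{B,B'\le2\mu\}]\ge\mu-O(\sqrt\mu)\ge\mu/2$. Since $2\mu=k/(2v)$, the centered variable $\tau(B)-\tau(B')$ has second moment at least $c_0v/k$ and fourth moment $O((v/k)^2)$.

The difference of the two sample means is the mean of $n$ independent copies of this variable. Its second moment is at least $c_0v/(nk)$, and its fourth moment is $O((v/(nk))^2)$. As $\Was$ dominates the difference of means, the Paley--Zygmund inequality proves the claim.
\end{proof}

\begin{proof}[Proof of (b)]
Let all off-diagonal weights be $1$. Let the diagonal weights be $1$ in the first class and $0$ in the second. Then $\Was(\bar t(F),\bar t'(F))$ is the probability that a random map $V(F)\to[k]$ is constant on some edge of $F$. By Bonferroni's inequality, this is at least $e(F)/k-\binom{e(F)}2/k^2\ge e(F)/(2k)$.

For the loopless example, take fair Bernoulli weights in the first class and constant weights $1/2$ in the second. Then
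\[
\Was(\bar t(K_2),\bar t'(K_2))=\frac1n\sum_j\bigl|t(K_2,G_j)-\E t(K_2,G_j)\bigr|.
\]
Each summand is $k^{-2}$ times the absolute value of a sum of $\binom k2$ independent signs. So the average has mean at least $c_0/k$ by Khintchine's inequality, and second moment at most $1/k^2$. The Paley--Zygmund inequality applies again.
\end{proof}

\begin{proof}[Proof of (c)]
Let $N=2\cdot8^J$ and $f(x)=\exp(-(Nx)^{-2})$, with $f(0)=0$. In both classes take $\cW(x,y)=\delta_{f(x)f(y)}$. For $1\le j\le J$, let $F_j$ consist of $8^{J-j}$ disjoint copies of $K_{4^j,4^j}$. This motif is $4^j$-regular and has $v_j=N2^{-j}\le8^J$ nodes. Therefore
\[
t(F_j,G)=\Bigl(1-\frac1k\sum_ig_j(U_i)\Bigr)^{v_j},\qquad g_j(x)=1-\exp\bigl(-(v_jx)^{-2}\bigr).
\]
Since $g_j(x)\le\min(1,(v_jx)^{-2})$, we have $\int g_j\le2/v_j$.

Let $D_j$ be the difference of the two sample means for $F_j$. By the central limit theorem and the delta method, as $k\to\infty$,
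\[
\Bigl(\sqrt{nk/(2v_j)}\,D_j\Bigr)_{j\le J}\ \Longrightarrow\ (b_j\chi_j)_{j\le J}.
\]
Here $b_j=(1-\int g_j)^{v_j-1}\ge1/16$, and $(\chi_j)$ is a centered Gaussian vector with the same covariance as $(\sqrt{v_j}\,g_j(U))$. In particular $\Var\chi_j\le2$.

If $i<j$, then on the interval $[0,1/(2v_i)]$,
\[
\sqrt{v_i}\,g_i-\sqrt{v_j}\,g_j\ge\sqrt{v_i}\,\bigl(1-\exp(-4)-2^{-1/2}\bigr)\ge\sqrt{v_i}/4.
\]
The integral of this difference over $[0,1]$ has square at most $4/v_J\le1/128$. Hence $\Var(\chi_i-\chi_j)\ge1/32-1/128$. Sudakov's inequality gives $\E\max_j|\chi_j|\ge c_0\sqrt{\log J}$, while $\E\max_j\chi_j^2\le C\log J$. By Paley--Zygmund, $\max_j|\chi_j|>c_0\sqrt{\log J}$ with probability at least $c_0$. The claim follows from the weak convergence above and $\Was(\bar t(F_j),\bar t'(F_j))\ge|D_j|$.
\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:all}]
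For each $j\ge1$, apply Theorem \ref{thm:main} with $v=2^j$ and failure probability $\alpha/(j(j+1))$. These probabilities sum to $\alpha$. If $2^{j-1}<v(F)\le2^j$, then
\[
2^j\log\frac{2j(j+1)}\alpha\le Cv(F)\Bigl(\log\frac2\alpha+\log\log(2v(F))\Bigr).
\]
This proves the first claim. Since $v(F)\le2e(F)$, the right side is at most $Ce(F)^2\log(2/\alpha)$, which gives \eqref{eq:all}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Work on the event of Proposition \ref{prop:one} for both classes, with $x=\log(4/\alpha)$, and let $\Delta=|m_F-m_F'|$. If the constant in the corollary is large enough, then $|m_F-t(F,W)|\le\Delta/8$ and $5e(F)/k\le\Delta/8$. A new graph $G$ from the first class can be misclassified only if $|t(F,G)-m_F|\ge\Delta/2$. By Lemma \ref{lem:inj}, this forces $M(G)\ge\Delta/4$. The moment bound of Proposition \ref{prop:linear}(a) gives $\P(M(G)\ge\Delta/4)\le2\exp(-c_0k\Delta^2/v)$. The second class is symmetric.
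\end{proof}

\section{Heterogeneous Sample Sizes}
Proposition \ref{prop:one} is applied to each class separately. If the classes contain $n_1$ and $n_2$ graphs on $k$ nodes, then Theorem \ref{thm:main} and both corollaries therefore hold with $n=\min(n_1,n_2)$. For the same reason, they do not require the two classes to be independent of each other.

\end{document}
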